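# Inheritable Regret Guarantees in Contextual Stochastic Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which asymptotic regret guarantees a master can inherit from its base algorithms. A lower bound of Pacchiano et al. (2020) suggests that nothing much faster than $\sqrt T$ can be inherited. Its proof, however, does not cover masters that restart a base or replay old policies, as their own master does. We determine what remains of this barrier. A guarantee at least as strong as $O(\sqrt T)$ is inheritable if and only if it allows some rate growing faster than $\log T$ and is a countable union of closed sets of rates. The conditions are necessary even for algorithms designed with full knowledge of the bases. Thus polylogarithmic regret is inheritable, while the weaker guarantees $T^{o(1)}$ and $o(\sqrt T)$ are not. No master inherits two different guarantees in this range. For masters that neither restart nor replay, we sharpen the original lower bound to an exact integral test.

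## 1 Introduction

Many results on stochastic bandits describe how regret grows in a fixed environment. The regret may be logarithmic, polylogarithmic, or smaller than every power of the horizon, with constants that depend on the environment. Each such result holds under its own assumptions. When we do not know which assumptions hold, we would like to merge several algorithms into one that keeps the guarantee whenever any of them has it.

For example, Lai and Robbins (1985) compare algorithms that have regret $T^{o(1)}$ in every environment of a class. These are called uniformly good. If two classes each admit a uniformly good algorithm, does their union admit one? The same question can be asked of any other guarantee.

Agarwal et al. (2017) introduced the CORRAL master. Pacchiano et al. (2020) adapted it to general stochastic bases by replaying their past policies and occasionally restarting them. They also constructed two bases, one with zero regret, that force regret $\Omega(\sqrt T/\log T)$ at every horizon. Later work refers to this as the $\sqrt T$ barrier (Pacchiano, Dann and Gentile, 2024). Cutkosky et al. (2020) and Arora et al. (2021) obtain faster rates when a gap separates the best base from the others. The lower bound construction has no such gap, because both bases converge to the optimal policy.

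That construction works because the two bases are hard to tell apart when each of their policies is played once. Replaying their first policies would separate them. So the lower bound does not apply to the kind of master proposed in the same paper, and it is natural to ask what the barrier forbids in general.

We answer this question for all guarantees contained in $O(\sqrt T)$ (Theorem 3.1). The answer is not monotone in the strength of the guarantee. In the following table, each row is weaker than the one above it.

| Guarantee | Inheritable? |
|---|---|
| $O(\log T)$ | no |
| polylogarithmic | yes |
| $T^{o(1)}$ | no |
| $O(T^\alpha)$ for some $\alpha<1/2$ | yes |
| at most a concave $U$ with $\sum_t U(t)^2/t^2<\infty$ | yes |
| $o(\sqrt T)$ | no |
| $O(\sqrt T)$ | yes |

Our main contribution is the necessity half, which comes from a structure theorem for arbitrary algorithms (Theorem 5.1). Every algorithm has a set of tolerated rates, and this set is a countable union of closed sets. The algorithm can be made to pay any tolerated rate while one base has bounded regret. For any other rate, it can be made to exceed every multiple of $\sqrt T$ while one base achieves that rate. For uniformly good algorithms the failure is larger still: merging two of them can force regret $T^{1-o(1)}$ infinitely often (Theorem 6.4).

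Several of our ideas come from other areas. The master uses identification by enumeration (Gold, 1967), and the converse resembles the locking sequence argument of Blum and Blum (1975). Dembo and Peres (1994) use countable unions of closed sets to describe which statistical hypotheses can be decided in the limit. Building one hard distribution from infinitely many scales is standard for individual lower bounds (Antos and Lugosi, 1998). Here the topology is on regret bounds, and the algorithm is never required to identify anything.

## 2 Problem statement

In each round the learner chooses a policy $\pi_t$, receives an i.i.d. context $x_t$, plays $a_t\sim\pi_t(x_t)$ and observes a reward $g_t\in[0,1]$. The law of the reward depends only on $(x_t,a_t)$. The context and action spaces are arbitrary. Let $\mu(\pi)$ be the expected reward of $\pi$ and let $\mu^*=\sup_\pi\mu(\pi)$. The regret is
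$$R(T)=\mathbb E\sum_{t=1}^T\big(\mu^*-\mu(\pi_t)\big).$$

We are given finitely or countably many base algorithms $\mathcal B_i$. The regret of $\mathcal B_i$ when run alone is $R_i$.

A *master* holds copies of the bases and sees only rewards. It *advances* a copy by playing that copy's next policy and passing on the feedback. It may also *restart* a base, which creates a fresh copy, or *replay* a policy proposed earlier. A *forward-only* master holds one copy of each base and only advances these copies.

As in Pacchiano et al. (2020), regret bounds are concave. A *rate* is a non-decreasing concave function $U$ on $\{0,1,2,\dots\}$ with $U(0)=0$. Rates carry the topology of pointwise convergence. A set of rates is $F_\sigma$ if it is a countable union of closed sets. Since $U(t)\le tU(1)$, each set $\{U:U(1)\le m\}$ is compact. Hence every $F_\sigma$ set of rates is a countable union of compact sets.

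**Definition 2.1.** A *guarantee* is a set $\mathcal G$ of rates that contains the bounded rates and, whenever $U_1,U_2\in\mathcal G$, contains every rate that is $O(U_1+U_2)$. An algorithm *meets* $\mathcal G$ in an environment if $R\le U$ for some $U\in\mathcal G$. A master *inherits* $\mathcal G$ if it meets $\mathcal G$ whenever some base does.

The rate $U$ may depend on the environment. We write $O(V)$, $o(V)$ and $t^{\alpha+o(1)}$ for the guarantees given by these upper bounds, where $V$ is an unbounded rate. Meeting them has its usual meaning, because taking the least concave majorant of a regret curve preserves each bound.

## 3 The auditing master

This section describes the master and states the characterization. Sufficiency is proved in Section 4 and necessity in Section 5.

### 3.1 Algorithm

The inputs are compact sets $F_1,F_2,\dots$ of sublinear rates, and a budget rate $\Lambda$ with $\Lambda(1)=1$ and $\Lambda(t)/\log t\to\infty$.

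The *claim* $(i,m)$ states that $R_i\le U$ for some $U\in F_m$. We fix an enumeration of all claims. The master tests claims on short restarted runs, and follows the first claim that it cannot refute.

**Algorithm 1.** Create a main copy of each base. For epochs $k=1,2,\dots$, set
$$H_k=\max\{t:\Lambda(t)\le2^k\},\qquad N_k(r)=\lceil r^4\ln(2rH_k)\rceil .$$
Let $r=r_k$ be the largest positive integer with $r^2N_k(r)\le2^k$. If there is none, skip Step 1.

**Step 1 (audit).**

- Run $N_k(r)$ fresh copies of each base $i\le r$ for $r$ rounds.
- Let $\hat S_i(n)$ be the average, over these copies, of the total reward in the first $n$ rounds.
- Compute
$$\underline\mu=\max_{i,n\le r}\frac{\hat S_i(n)-1/r}{n},\qquad \underline R_i(n)=n\underline\mu-\hat S_i(n)-\frac1r .$$
- For $i\le r$, declare $(i,m)$ *refuted in this epoch* if no $U\in F_m$ satisfies $\underline R_i(n)\le U(n)$ for all $n\le r$.

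**Step 2 (play).**

- Among the first $k$ claims, select the first one not refuted in this epoch. If all are refuted, select the first claim.
- Advance the main copy of the selected base for $H_k$ rounds.

The characterization also allows the master's guarantee $\mathcal H$ to be weaker than the guarantee $\mathcal G$ of the base.

**Theorem 3.1.** Let $\mathcal G\subseteq\mathcal H\subseteq O(\sqrt t)$ be guarantees. The following are equivalent.

- **(a)** Some master meets $\mathcal H$ whenever one of its finitely or countably many bases meets $\mathcal G$.
- **(b)** For any two algorithms there is a third, of arbitrary form, that meets $\mathcal H$ in every environment where one of the two meets $\mathcal G$.
- **(c)** $\mathcal H$ contains a rate $\Lambda$ with $\Lambda(t)/\log t\to\infty$, and $\mathcal G\subseteq\mathcal F\subseteq\mathcal H$ for some $F_\sigma$ set $\mathcal F$.

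In particular, a guarantee contained in $O(\sqrt t)$ is inheritable if and only if it is $F_\sigma$ and contains such a rate $\Lambda$.

## 4 Regret Analysis

Throughout this section some claim is true, and $(i^*,m^*)$ is the first true claim.

### 4.1 Refuting false claims

Let $S_i(n)=n\mu^*-R_i(n)$. Call an audit *accurate* if $|\hat S_i(n)-S_i(n)|\le1/r$ for all $i,n\le r$.

**Lemma 4.1.** For all sufficiently large $k$, epoch $k$ selects $(i^*,m^*)$ with probability at least $1-1/H_k$.

*Proof.* We have $\ln H_k=o(\Lambda(H_k))$ and $\Lambda(H_k)\le2^k$, so $r_k\to\infty$. Each $\hat S_i(n)$ averages $N_k(r)$ independent variables in $[0,r]$. By Hoeffding's inequality, the audit is inaccurate with probability at most $2r^2\exp(-2N_k(r)/r^4)\le1/H_k$.

Put $\epsilon_r=\min_{i,n\le r}R_i(n)/n+4/r$. This tends to zero because $R_{i^*}$ is sublinear. An accurate audit has $0\le\mu^*-\underline\mu\le\epsilon_r-2/r$, and therefore
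$$R_i(n)-n\epsilon_r\le\underline R_i(n)\le R_i(n)\qquad(i,n\le r).\tag{1}$$
By the second inequality, an accurate audit refutes no true claim.

Now let $(i,m)$ be false. Suppose that for infinitely many $r$ some $U_r\in F_m$ satisfies $U_r(n)\ge R_i(n)-n\epsilon_r$ for all $n\le r$. A limit point $U\in F_m$ would then satisfy $U\ge R_i$, a contradiction. So by (1), every accurate audit of sufficiently large depth refutes $(i,m)$. Only finitely many claims precede $(i^*,m^*)$, which proves the lemma. ∎

### 4.2 Main result

**Theorem 4.2.** There is a constant $C$, depending on the environment, the bases and the inputs, such that Algorithm 1 satisfies
$$R(T)\le R_{i^*}(T)+5\Lambda(T)+C\qquad\text{for all }T.$$

*Proof.* Let round $T$ lie in epoch $k$. Then $2^{k-1}\le\Lambda(T)$, since either $k=1$ or $T>H_{k-1}$. We split the regret into three parts.

The main copy of base $i^*$ is advanced at most $T$ times. Its run can be generated in advance, and regret increments are non-negative. So it contributes at most $R_{i^*}(T)$.

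The audits take at most $2^{k+1}\le4\Lambda(T)$ rounds.

By Lemma 4.1, the other main copies contribute at most $1$ in each sufficiently late epoch. Their total is at most $C+k\le C+\Lambda(T)$. ∎

### 4.3 Replay in place of restarts

Pacchiano et al. (2020) assume a bound on the realized pseudo-regret of a base. For bounds of this kind, replay alone suffices. Let $\pi_{i,1},\pi_{i,2},\dots$ be a single run of $\mathcal B_i$, and let $Z_i(n)=\sum_{s\le n}(\mu^*-\mu(\pi_{i,s}))$. Interpret the claims with $Z_i$ in place of $R_i$.

**Proposition 4.3.** There is a master that never restarts and has the following property. Almost surely on the event that some claim is true, its expected regret conditional on the runs is at most $2Z_{i^*}(T)+10\Lambda(T)+C$. Here $C$ may also depend on the runs.

*Proof.* Simulate Algorithm 1 on scripted bases that play $\pi_{i,1},\pi_{i,2},\dots$ and ignore feedback. When $\pi_{i,n}$ is first requested, spend an extra round advancing the real base, and hide that reward from the simulation. Serve every request by replay.

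Conditional on the runs, the scripted bases have regrets $Z_i$, and the replayed rewards are fresh. So Theorem 4.2 applies. Each extra round uses the same policy as the simulated round that follows it, which at most doubles the regret. ∎

## 5 Lower bounds

### 5.1 Arbitrary algorithms

Let $\mathcal R_1$ be the compact set of rates with $U(t)\le\sqrt t$ for all $t$. In the next two results, the algorithm $\mathcal A$ sees contexts and actions and is chosen after the two bases. We write $R$ for its regret.

**Theorem 5.1.** There are two algorithms $\mathcal B_0,\mathcal B_1$ such that every algorithm $\mathcal A$ has an $F_\sigma$ set $\mathcal T\subseteq\mathcal R_1$ with the following properties.

- **(i)** For each $U\in\mathcal T$, there is an environment in which $\mathcal B_0$ has bounded regret and $R(T)\ge cU(T)-C$ for all $T$, with constants $c>0$ and $C$.
- **(ii)** For each $U\in\mathcal R_1\setminus\mathcal T$, there is an environment in which $\mathcal B_1$ has regret at most $U$ and $\limsup_T R(T)/\sqrt T=\infty$.

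The full proof is in Appendix A; the idea is as follows. An action sets infinitely many switches, and the contexts reveal the correct position of switch $j$ after about $2^j$ rounds. Until then $\mathcal B_0$ keeps the switch off and $\mathcal B_1$ keeps it on. A rate $U$ is encoded by small costs on the switches.

Suppose that, after finitely many switches have been made profitable, $\mathcal A$ keeps every unrevealed switch on for a constant fraction of the time. Then it pays order $U$, and this condition on $U$ is $F_\sigma$. Otherwise we can repeatedly find a neglected switch and make it profitable without $\mathcal A$ noticing.

**Lemma 5.2.** There are two algorithms with the following property. Suppose that $\mathcal A$ has regret $O(\sqrt T)$ in every environment where one of the two has bounded regret. Then $R(T)/\log T\to\infty$ in one of these environments.

The proof, in Appendix B, applies the argument of Lai and Robbins (1985) to infinitely many arms.

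*Proof of Theorem 3.1.* Assume (c). Rescale $\Lambda$ so that $\Lambda(1)=1$, write $\mathcal F$ as a union of compact sets $F_m$, and run Algorithm 1. If a base meets $\mathcal G$, some claim is true. Theorem 4.2 then gives $R=O(U+\Lambda)$ for some $U\in\mathcal F\subseteq\mathcal H$. This proves (a), which clearly implies (b).

Assume (b). Lemma 5.2 shows that $\mathcal H$ contains the required rate $\Lambda$. Next let $\mathcal A$ be the algorithm that (b) provides for the bases of Theorem 5.1.

If $U\in\mathcal T$, then $\mathcal A$ meets $\mathcal H$ in the environment of part (i), so $U\in\mathcal H$. If $U\in\mathcal G\cap\mathcal R_1$, then the conclusion of part (ii) would contradict $\mathcal H\subseteq O(\sqrt t)$, so $U\in\mathcal T$. Hence $\mathcal F=\bigcup_{l\ge1}l\mathcal T$ is an $F_\sigma$ set between $\mathcal G$ and $\mathcal H$. ∎

**Remark.** Both constructions use infinitely many actions, but for masters two arms suffice. Given an environment from either construction, take Bernoulli arms with means $0$ and $\mu^*$. Replace each action by the mixture of these arms with the same mean, and let the bases generate their own contexts. This preserves all regrets and the law of the rewards seen by the master. So (a), restricted to two-armed bandits, still implies (c).

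### 5.2 Forward-only masters

We now return to the model of the original lower bound. Call a problem *perfect* if one of its bases has zero regret. Following Pacchiano et al. (2020), we present the bases in uniformly random order. We write $\bar R$ for the regret averaged over this order.

**Theorem 5.3.** Let $U$ be a non-zero rate.

- **(i)** If $\sum_tU(t)^2/t^2<\infty$, there are $c>0$ and a perfect problem with two bases on which every forward-only master has $\bar R(T)\ge cU(T)$ for all $T$.
- **(ii)** If the sum diverges, then for each finite $M$ some forward-only master has $\liminf_T\bar R(T)/U(T)=0$ on every perfect problem with $M$ bases.
- **(iii)** Every forward-only master has $\limsup_T\bar R(T)/\sqrt T>0$ on some perfect problem with two bases.

The proof is in Appendix C. Part (i) is the argument of Pacchiano et al. with a general rate, and part (ii) shows that it cannot be improved. As a bound at all large horizons, $\sqrt T/\log T$ can be raised to $\sqrt{T/\log T}/\log\log T$, but not to $\sqrt{T/\log T}$. By part (iii), no forward-only master inherits any guarantee contained in $o(\sqrt t)$.

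## 6 Applications

### 6.1 Common guarantees

The following test adapts a standard diagonal property of $F_\sigma$ ideals of sets.

**Lemma 6.1.** Let $\mathcal G$ be an $F_\sigma$ guarantee, and let $V_1\ge V_2\ge\cdots$ be rates outside $\mathcal G$. Then some rate $U\notin\mathcal G$ satisfies $U\le V_k+C_k$ for every $k$, with constants $C_k$.

*Proof.* Write $\mathcal G=\bigcup_mF_m$ with each $F_m$ compact. No member of $F_m$ dominates $V_m$. By compactness, there is $t_m$ such that no member of $F_m$ dominates $V_m$ on $[0,t_m]$. Let $U$ be the least concave majorant of $\sup_mV_m(\min\{t,t_m\})$. Then $U$ lies in no $F_m$, and $U\le V_k+\sum_{m<k}V_m(t_m)$. ∎

**Corollary 6.2.** The table in Section 1 is correct. Moreover, $t^{\alpha+o(1)}$ is not inheritable for any $0\le\alpha<1/2$, and $o(V)$ is not inheritable for any unbounded rate $V=O(\sqrt t)$.

*Proof.* Apply Lemma 6.1 with $V_k(t)=t^{\alpha+(1-\alpha)/k}$, and then with $V_k=V/k$. This shows that $t^{\alpha+o(1)}$ and $o(V)$ are not $F_\sigma$. The guarantee $O(\log t)$ fails the first condition in Theorem 3.1(c).

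The four positive rows are the unions, over $m\ge3$, of the closed sets defined by
$$U(t)\le m\ln^m(e+t),\qquad U(t)\le mt^{1/2-1/m},\qquad \sum_t\frac{U(t)^2}{t^2}\le m,\qquad U(t)\le m\sqrt t .$$
Each contains a rate of order $\log^2t$. The third is contained in $o(\sqrt t)$, because $U(t)^2/t\le\sum_{s\ge t}U(s)^2/s^2$. ∎

### 6.2 Adapting to the best base

The objective stated by Pacchiano et al. (2020) is $R(T)=O(\min_iR_i(T))$. It cannot be reached even with environment-dependent constants and a large additive allowance.

**Corollary 6.3.** No master inherits two different guarantees contained in $O(\sqrt t)$. For the bases of Theorem 5.1, no algorithm has $R(T)=O(\min_iR_i(T))+o(\sqrt T)$ in every environment.

*Proof.* Given two different guarantees, choose $U\in\mathcal R_1$ that lies in exactly one of them. If $U\in\mathcal T$, the master fails the guarantee that omits $U$. Otherwise it fails the guarantee that contains $U$. For the second statement, apply Theorem 5.1 with $U(t)=\sqrt t$. ∎

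### 6.3 Uniformly good algorithms

For the guarantee $t^{o(1)}$, the loss can be far larger than $\sqrt T$.

**Theorem 6.4.** There are two classes $\mathcal E_0,\mathcal E_1$ of contextual bandits, with two actions, Bernoulli rewards and a common known context distribution, such that:

1. each class admits a uniformly good algorithm;
2. every algorithm that is uniformly good on $\mathcal E_0$ has $\limsup_T\log R(T)/\log T=1$ in some environment of $\mathcal E_1$.

The proof is in Appendix D.

### 6.4 Slower rates

The exponent $1/2$ in Theorem 3.1 cannot be increased.

**Proposition 6.5.** The guarantee $t^{1/2+o(1)}$ is not $F_\sigma$, but it can be inherited from any finite number of bases.

*Proof.* The first statement follows from Lemma 6.1, as above.

For the second, we use the D³RB master of Pacchiano, Dann and Gentile (2024). With $M$ bases and probability at least $1-\delta$, its pseudo-regret after $H$ rounds is $\tilde O(dM\sqrt H+d^2\sqrt{MH})$, where
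$$d=\min_i\max_{n\le H}\max\{1,Z_i(n)/\sqrt n\}.$$
In an epoch of length $H=2^k$, run it with $\delta=1/H$ and $k$ fresh copies of each base. This use of copies follows Arora et al. (2021).

If base $i$ meets the guarantee, each of its copies satisfies
$$\mathbb E\max_{n\le H}\frac{Z_i(n)}{\sqrt n}\le\sum_{l=0}^k2^{(1-l)/2}R_i(2^l)\le H^{o(1)}.$$
By Markov's inequality and independence, $d\le H^{o(1)}$ with probability at least $1-2^{-k}$. So the epoch has expected regret at most $H^{1/2+o(1)}$. Summing over epochs completes the proof. ∎

## 7 Conclusions

Once restarts are allowed, the $\sqrt T$ barrier no longer excludes all fast rates. Above $\log T$ and within $O(\sqrt T)$, it excludes exactly the guarantees that are not $F_\sigma$. Two known bases are already as hard to combine as countably many black boxes.

These results concern fixed environments. The constant in Theorem 4.2 can be very large, and we claim no improvement in minimax regret. Proposition 6.5 shows that a different criterion is needed above $\sqrt T$, and we have not determined it.

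## A Proof of Theorem 5.1

The appendices use the chain rule for relative entropy and the Pinsker and Bretagnolle–Huber inequalities (Lattimore and Szepesvári, 2020, Chapters 14–15). They also use the Bernoulli bound
$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{16}{3}(p-q)^2\qquad\text{for }q\in[1/4,3/4].\tag{2}$$

### A.1 Environments and bases

An action is a binary sequence $a=(a_j)_{j\ge0}$. An environment is a real sequence $\theta$ with $\|\theta\|_1\le1/4$. The reward is Bernoulli with mean $\frac12+\sum_j\theta_ja_j$.

The context has independent coordinates. Coordinate $j$ shows the *hint* $\mathbf 1\{\theta_j>0\}$ with probability $2^{-j-3}$, and is blank otherwise.

Let $Q_j(T)$ count the rounds $t\le T$ in which the action has $a_j=1$. Then
$$R(T)=\sum_{j:\theta_j>0}\theta_j\big(T-\mathbb E Q_j(T)\big)+\sum_{j:\theta_j\le0}|\theta_j|\,\mathbb E Q_j(T).\tag{3}$$

For $\sigma\in\{0,1\}$, the base $\mathcal B_\sigma$ sets $a_j=\sigma$ until hint $j$ has appeared in an earlier round. From then on it copies the hint. The waiting time has mean $2^{j+3}$, so
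$$R_0(T)\le\sum_{j:\theta_j>0}2^{j+3}\theta_j,\qquad R_1(T)\le\sum_{j:\theta_j\le0}|\theta_j|\min\{T,2^{j+3}\}.\tag{4}$$

### A.2 Encoding a rate

For $U\in\mathcal R_1$, define the slopes
$$s_0=U(1),\qquad s_j=\frac{U(2^j)-U(2^{j-1})}{2^{j-1}}\quad(j\ge1),$$
and put $u_j=s_j-s_{j+1}$. Concavity gives
$$0\le u_j\le s_j\le U(2^j)/2^j\le2^{-j/2},\qquad \sum_ju_j=s_0\le1.$$
By dominated convergence, $U\mapsto u$ is continuous from $\mathcal R_1$ to $\ell^1$.

The function $t\mapsto\sum_ju_j\min\{t,2^j\}$ is the linear interpolation of $U$ at $0,1,2,4,\dots$. Hence
$$\tfrac12U(T)\le\sum_ju_j\min\{T,2^j\}\le U(T).\tag{5}$$

For a non-negative sequence $v$ with $\|v\|_1\le1/8$, define the environment $\theta(U,v)$ by
$$\theta_j=\begin{cases}v_j&\text{if }v_j>0,\\-u_j/8&\text{otherwise.}\end{cases}$$
By (4) and (5), $R_1\le U$ in this environment. If $v$ has finite support, then $R_0$ is bounded.

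### A.3 The tolerated set

Let $\mathcal V$ be the countable set of those $v$ that have finite support and rational squared entries. For $v\in\mathcal V$ and integers $m\ge1$, let
$$\mathcal T_{v,m}=\Big\{U\in\mathcal R_1:\ \mathbb E_{\theta(U,v)}Q_j(T)\ge\frac{\min\{T,2^j\}}{m}-m\ \text{ for all }j,T\Big\}.$$
Put $\mathcal T=\bigcup_{v,m}\mathcal T_{v,m}$.

For fixed $v$, the law of the hints does not depend on $U$. For $\theta=\theta(U,v)$ and $\theta'=\theta(U',v)$, coupling the rewards gives
$$|\mathbb E_\theta Q_j(T)-\mathbb E_{\theta'}Q_j(T)|\le T^2\|\theta-\theta'\|_1 .$$
So each $\mathcal T_{v,m}$ is closed, and $\mathcal T$ is $F_\sigma$.

If $U\in\mathcal T_{v,m}$, then (3) and (5) show that, in the environment $\theta(U,v)$,
$$R(T)\ge\sum_{j:v_j=0}\frac{u_j}{8}\Big(\frac{\min\{T,2^j\}}m-m\Big)\ge\frac{U(T)}{16m}-\frac m8-\sum_{j:v_j>0}2^j .$$
This proves part (i).

### A.4 Rates that are not tolerated

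Let $U\in\mathcal R_1\setminus\mathcal T$. Start with $v^0=0$ and $m_1=16$.

At stage $k\ge1$, we have $U\notin\mathcal T_{v^{k-1},m_k}$. So the defining inequality fails for some pair $(j_k,T)$. Put $n_k=\min\{T,2^{j_k}\}$. Since $Q_{j_k}$ is non-negative and non-decreasing,
$$m_k^2<n_k\le2^{j_k},\qquad \mathbb E_{\theta(U,v^{k-1})}Q_{j_k}(n_k)<n_k/m_k.\tag{6}$$
Obtain $v^k$ from $v^{k-1}$ by setting coordinate $j_k$ to
$$b_k=\frac1{16}\sqrt{\frac{m_k}{n_k}}\le\frac1{16\sqrt{m_k}},$$
and let $m_{k+1}=4^{j_k+1}$.

By (6), the indices $j_k$ strictly increase, and $m_{k+1}\ge4n_k^2\ge4m_k$. Thus $\sum_kb_k\le1/32$, and every $v^k$ lies in $\mathcal V$. Let $v^\infty$ be the limit of the $v^k$.

We have $u_{j_k}/8\le1/(8\sqrt{n_k})\le b_k$, so stage $k$ changes $\theta_{j_k}$ by at most $2b_k$. We pass from $\theta(U,v^{k-1})$ to $\theta(U,v^\infty)$ in three steps. For each step we bound the total variation distance between the laws of the first $n_k$ rounds.

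1. *Change the reward coefficient $j_k$, keeping the hints unchanged.* Only rounds with $a_{j_k}=1$ are affected. By (2) and (6), the relative entropy is at most
$$\frac{n_k}{m_k}\cdot\frac{16}3(2b_k)^2=\frac1{12}.$$
By Pinsker's inequality, the distance is at most $1/4$.

2. *Change hint $j_k$.* It appears with probability at most $n_k2^{-j_k-3}\le1/8$.

3. *Make all later changes.* By coupling, the distance is at most
$$n_k\sum_{l>k}\big(2b_l+2^{-j_l-3}\big)\le\frac{n_k}4\sum_{l>k}m_l^{-1/2}\le\frac{n_k}{2\sqrt{m_{k+1}}}\le\frac14 .$$

The total distance is at most $5/8$. Therefore, in $\theta(U,v^\infty)$,
$$\mathbb E Q_{j_k}(n_k)\le\Big(\frac1{16}+\frac58\Big)n_k\le\frac34n_k .$$
By (3), $R(n_k)\ge b_kn_k/4=\sqrt{m_kn_k}/64$. Since $m_k\to\infty$ and $R_1\le U$, part (ii) follows. ∎

## B Proof of Lemma 5.2

Consider Bernoulli arms $0,1,2,\dots$. In environment $\nu_0$, arm $0$ has mean $1/2$ and every other arm has mean $1/4$. For $j\ge1$, environment $\nu_j$ raises the mean of arm $j$ to $3/4$.

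The first algorithm always plays arm $0$. It has zero regret in $\nu_0$.

The second algorithm tries arms in the order $1;\,1,2;\,1,2,3;\dots$. A trial ends as soon as it has produced more zeros than ones. A trial of an arm with mean $1/4$ lasts two rounds in expectation. A trial of an arm with mean $3/4$ never ends with probability $2/3$. At most $(j+l)^2$ trials precede the $l$-th trial of arm $j$. So this algorithm has bounded regret in each $\nu_j$ with $j\ge1$.

Let $Q_j$ be the number of times $\mathcal A$ plays arm $j$ up to time $T$, and let $E=\{Q_j\ge T/2\}$. The regret assumption and Markov's inequality give $\mathbb P_0(E)+\mathbb P_j(E^c)=O(T^{-1/2})$. By the Bretagnolle–Huber inequality, this sum is at least
$$\tfrac12\exp\big(-\mathrm{kl}(\tfrac14,\tfrac34)\,\mathbb E_0Q_j\big).$$
Since $\mathrm{kl}(\frac14,\frac34)<1$, each fixed $j$ has $\mathbb E_0Q_j\ge\frac12\ln T$ for all large $T$. In $\nu_0$ we have $R(T)=\frac14\sum_{j\ge1}\mathbb E_0Q_j$, so $R(T)/\ln T\to\infty$. ∎

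## C Proof of Theorem 5.3

Put $w_t=U(t)-U(t-1)$. This sequence is non-increasing, and $w_t\le U(t)/t$.

Parts (i) and (iii) use two Bernoulli arms with means $1/2$ and $1/4$. By mixing them, a base can give its $n$-th policy any prescribed gap in $[0,1/4]$. Let $\mathbb P_0$ be the joint law of the master's random seed and the two bases' reward sequences when all gaps are zero.

### C.1 Part (i)

Give one base zero gaps and the other the gaps $c'w_n$, where $c'>0$ satisfies $\sum_n(c'w_n)^2\le1/64$. By (2) and Pinsker's inequality, the law under either order is within $1/4$ of $\mathbb P_0$ in total variation.

By time $T$, some base has been advanced at least $T/2$ times. Averaged over the order, this holds for the imperfect base with probability at least $1/2-1/4$. Hence
$$\bar R(T)\ge\tfrac14c'U(\lceil T/2\rceil)\ge c'U(T)/8.$$

### C.2 Part (ii)

Hardy's inequality states that $\sum_t(U(t)/t)^2\le4\sum_tw_t^2$. So $W_T=\sum_{t\le T}w_t^2$ tends to infinity.

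Run Exp3 over the bases with losses $w_t(1-g_t)$ and learning rates $\eta_t=W_t^{-1/2}$. This master is symmetric, so $\bar R=R$. Let $p_t$ be its sampling distribution and $\hat\ell_t$ its importance-weighted loss estimate. The exponential weights inequality (see Bubeck and Cesa-Bianchi, 2012, Chapter 3) gives, for each $i$,
$$\sum_{t\le T}\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_{t,i}\big)\le\frac{\ln M}{\eta_T}+\frac12\sum_{t\le T}\eta_t\sum_jp_{t,j}\hat\ell_{t,j}^{\,2}.$$
Take $i$ to be the base with zero regret, and take expectations. With $\rho_t=R(t)-R(t-1)$, we obtain
$$\sum_{t\le T}w_t\rho_t\le\sqrt{W_T}\ln M+\frac M2\sum_{t\le T}\frac{w_t^2}{\sqrt{W_t}}\le(M+\ln M)\sqrt{W_T}.$$

If $\liminf R/U>0$, then $R\ge cU-C$ for some $c>0$ and $C$. Since $w_t$ is non-increasing, summation by parts gives $\sum_{t\le T}w_t\rho_t\ge cW_T-Cw_1$. This contradicts the previous bound for large $T$.

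### C.3 Part (iii)

Let $n_k=4^k$. For a given base, let $E_k$ be the event that it is advanced at least $2n_k$ times in the first $4n_k$ rounds. One of the two bases has $\mathbb P_0(E_k)\ge1/2$ for infinitely many $k$. Fix this base. Pass to a subsequence of these $k$ along which $\mathbf 1_{E_k}$ converges weakly in $L^2(\mathbb P_0)$ to some $h$. Then $\mathbb E_0h\ge1/2$.

Let $L_k$ be the likelihood ratio obtained by giving gap $1/(8\sqrt{n_k})$ to this base's policies numbered $n_k+1,\dots,2n_k$. Under $\mathbb P_0$, the $L_k$ are independent with mean one, and
$$\mathbb E_0L_k^2=\Big(1+\frac1{16n_k}\Big)^{n_k}\le e^{1/16}.$$
Thus $\mathbb E_0|L_k-1|\le1/3$. Also, $L_k-1$ is a bounded orthogonal sequence in $L^2$, so it converges weakly to zero.

We choose $k_1<k_2<\cdots$ from the subsequence so that the products $Y_l=L_{k_1}\cdots L_{k_l}$, with $Y_0=1$, satisfy
$$\mathbb E_0[Y_lh]>\tfrac13,\qquad \mathbb E_0[Y_{l-1}\mathbf 1_{E_{k_l}}]>\tfrac13 .$$
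This is possible by induction. Indeed $Y_{l-1}$ is bounded, so both expectations tend to $\mathbb E_0[Y_{l-1}h]>1/3$ as $k_l\to\infty$.

Now give the base these gaps on all the chosen blocks, and zero gaps elsewhere. The other base has zero regret. Later blocks cannot affect the first $4n_{k_l}$ rounds. Since $Y_{l-1}$ and $L_{k_l}$ are independent,
$$\mathbb P(E_{k_l})=\mathbb E_0[Y_l\mathbf 1_{E_{k_l}}]\ge\tfrac13-\tfrac12\mathbb E_0|L_{k_l}-1|\ge\tfrac16 .$$
So $R(4n_{k_l})\ge\sqrt{n_{k_l}}/48$ for every $l$. Averaging over the order loses at most a factor of two. ∎

## D Proof of Theorem 6.4

Context $j\ge1$ has probability $p_j=1/(j(j+1))$. In context $j$, action $0$ has mean $1/2$ and action $1$ has mean $1/2+\theta_j$. Put $n_j=4^j$ and $b_j=1/(4\sqrt{n_j})$. We require each $\theta_j$ either to equal $b_j$ or to lie in $[-b_j,0]$.

- $\mathcal E_0$ consists of the environments with finitely many positive $\theta_j$.
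- $\mathcal E_1$ consists of the environments in which, for every $\epsilon>0$, we have $\theta_j\ge-n_j^{\epsilon-1}$ for all large $j$.

### D.1 Uniformly good algorithms

Both algorithms start afresh in epochs of length $H=2,4,8,\dots$. To *test* context $j$, play action $1$ on its first $N_j=\lceil2b_j^{-2}\ln H\rceil=O(n_j\ln H)$ visits. For the rest of the epoch, play action $1$ there if and only if the empirical mean of these rewards exceeds $1/2+b_j/2$.

By Hoeffding's inequality, a test errs with probability at most $1/H$. So errors cost at most $1$ per epoch in expectation.

For $\mathcal E_0$, test the contexts with $n_j\le\ln H$ and play action $0$ elsewhere. For large $H$, every positive context is tested, and the epoch costs $O(\ln^2H)$.

For $\mathcal E_1$, test every context. Testing costs at most
$$\sum_{j:\theta_j<0}|\theta_j|\min\{N_j,p_jH\}.$$
Fix $\epsilon\in(0,1)$. The finitely many $j$ with $\theta_j<-n_j^{\epsilon-1}$ contribute $O(\ln H)$. Among the others, those with $n_j\le H$ contribute $O(H^\epsilon\ln^2H)$. Those with $n_j>H$ contribute at most $\sum_jp_jH^\epsilon=H^\epsilon$.

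Summing over epochs proves part 1.

### D.2 The lower bound

Let $\mathcal A$ be uniformly good on $\mathcal E_0$. We construct an environment in stages $k=2,3,\dots$. At the start of stage $k$, a finite initial segment of $\theta$ has been fixed. Provisionally set $\theta_j=-n_j^{1/k-1}/4$ for all remaining $j$. This environment lies in $\mathcal E_0$.

For an unfixed $j$, put $T=n_j^k$. Let $Q$ count the plays of action $1$ in context $j$ up to time $T$. As $j\to\infty$,
$$\mathbb EQ\le R(T)/|\theta_j|\le n_j^{1-1/k+o(1)}=o(n_j).$$

Now change $\theta_j$ to $b_j$. By (2), the relative entropy over $T$ rounds is at most $\frac{16}3(2b_j)^2\,\mathbb EQ=o(1)$. So $Q\le n_j$ with probability $1-o(1)$ in the changed environment as well. Context $j$ occurs at least $p_jT/2$ times with probability $1-o(1)$, and $n_j=o(p_jT)$. For large $j$, the regret in the changed environment therefore satisfies
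$$R(T)\ge(1-o(1))\,b_jp_jT/2\ge2T/n_j=2T^{1-1/k}.$$

Choose such a $j$, make the change, and fix all coordinates up to $T^2$. The remaining contexts have total probability below $T^{-2}$. So later stages change $R(T)$ by at most $1$.

The limiting environment lies in $\mathcal E_1$. In it, $R(T)\ge T^{1-1/k}$ at the horizon of every stage $k$, which proves part 2. ∎
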